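# Polling order, the Lovász number, and the worst case cost of coordinate search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case effect of the polling order on cyclic coordinate search with exact line searches is determined. The objective is strongly convex, and is a convex quadratic plus convex, possibly non-smooth, functions of single variables. The variables form $k$ groups of arbitrary size, with no interaction inside a group. A graph $G$ records which groups may interact, and the groups are polled in a fixed order. A semidefinite program assigns a number $s$ to the ordered graph. As the scaled modulus of convexity $\mu$ tends to zero, the worst case number of sweeps for each factor of $e$ in the error is asymptotic to $(1+s^2)/(4\mu)$. With the best possible pattern moves it has exact order $\mu^{-1/p}$, where $p=2-(2/\pi)\arctan s$. For the worst order, and on average over all orders, $1+s^2$ is within a factor $O(\log^2k)$ of the squared Lovász number of the complement of $G$. All orders give the same $s$ on a chordal graph. On a perfect graph $s$ is minimized by polling the classes of a minimum colouring in turn. In general the order matters greatly: there are graphs for which one order has $1+s^2=O(\log^2k)$, although the average over all orders exceeds a fixed power of $k$.

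**keywords:** coordinate search, Hooke and Jeeves, Gauss–Seidel, partial separability, ordering, Lovász number.

## 1 Introduction

This paper concerns cyclic coordinate search for the problem

$$\min_x f(x),\qquad f(x)=\tfrac12x^TAx+\sum_{j=1}^n\psi_j(x_j),\tag{1}$$

where $A$ is positive semidefinite with unit diagonal, and each $\psi_j:R\to R\cup\{+\infty\}$ is closed, proper and convex. Any positive diagonal can be scaled to one without affecting the search. The $\psi_j$ need not be smooth, so (1) includes the lasso and bound constrained convex quadratic programs. We ask how the speed of the search depends on which variables interact, and on the order in which they are polled.

Price, Robertson and Reale [13] studied this question experimentally for the method of Hooke and Jeeves [7]. They detect interaction between two variables from the values of $f$ at the corners of a square. They then arrange the variables so that consecutive ones interact either as little or as much as possible. Their experiments showed little to choose between these two rules.

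For quadratics, coordinate search is the Gauss–Seidel method. Young [19] singled out the consistent orderings, which exist only on bipartite graphs. Varga [17] showed that they are best when the off-diagonal entries of $A$ are non-positive. For general matrices Oswald [11] gave a bound involving $\|A\|$ and a logarithmic factor. Reorderings are studied in [12], and convex problems in [3, 15]. Sun and Ye [16] showed that on a dense problem cyclic search can be slower than random coordinate selection by a factor of order $n^2$. The contraction in one sweep on a given problem is described by the Xu–Zikatanov identity [18], which has recently been extended to composite quadratic problems [20]. These results do not give the worst case for a prescribed interaction graph and order.

Less is known when sweeps are combined with pattern moves. Chambolle and Pock [5] obtained full acceleration for two blocks. With more blocks extrapolation works well in practice [4], but the iteration matrix is non-symmetric. Its numerical range is known to lie in a Stolz domain [2].

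Here the vertices of a graph $G$ represent $k$ groups of mutually non-interacting variables. A semidefinite program assigns a *skew number* $s$ to each ordering of $G$. For $\mu$-strongly convex functions of the form (1), with $\mu$ small, we prove the following.

(a) The worst case number of sweeps for each factor of $e$ in the error is $(1+o(1))(1+s^2)/(4\mu)$.

(b) Pattern moves can reduce this to order $\mu^{-1/p}$, where $p=2-(2/\pi)\arctan s$, and no further. In particular, order $\mu^{-1/2}$ is attainable exactly for Young's consistent orderings.

(c) For the worst order, and on average over orders, $1+s^2$ lies between constant multiples of $\vartheta^2$ and $\vartheta^2\log^2k$. Here $\vartheta$ is the Lovász number of the complement of $G$.

(d) The order has no effect on $s$ for chordal graphs, and changes $1+s^2$ by a factor $O(\log^2k)$ at most for perfect graphs. On some other graphs a good order reduces $s$ from at least order $\vartheta$ to order $\log\vartheta$. No order does better than this.

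Line searches are exact throughout, and the same order is used in every sweep. The worst function is chosen after the order. The lower bound in (a) uses two variables in each group, and that in (b) uses a number proportional to the number of sweeps. Methods which alter the sweep itself, such as that of [9], are not subject to these lower bounds.

Section 2 describes the algorithm, and Section 3 introduces the skew number. Statements (a) and (b) are proved in Section 4, apart from the link with consistent orderings. Section 5 compares orders, and extends the upper bound in (c) to smooth non-quadratic interactions. Section 6 concludes.

## 2 The Algorithm

An *ordered graph* $G$ has vertices $1,\dots,k$ and at least one edge. The numbering is the polling order. The variables are divided into $k$ consecutive non-empty groups. A matrix $A$ has *pattern* $G$ if it is positive semidefinite, its diagonal blocks $A_{ii}$ are identity matrices, and $A_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. With one variable in each group, $G$ can be taken as the interaction graph of $f$.

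The class $\mathcal F(G,\mu)$ consists of the functions (1), of any dimension, for which $A$ has pattern $G$ and $f-\frac\mu2\|x\|^2$ is convex. We assume $0<\mu\le1$ and $f(x_0)<\infty$. The minimizer is $x_*$, and $F_t=f(x_t)-f(x_*)$ is the error at the iterate $x_t$. In Sections 2–4 constants may depend on $G$, but not on $n$.

### 2.1 The exploratory phase

A *sweep* from a base point $y$ minimizes $\frac12x^TAx+\psi_j(x_j)$ over the $j^{\rm th}$ variable, for $j=1,\dots,n$ in turn. Let $x=S(y)$ be the result, and let $E=x-y$ be the exploratory step. Write $A=I+L+U$, with $L$ and $U$ strictly lower and upper triangular. Each block of $A$ has norm at most one, so $\|U\|\le k$.

The optimality conditions of the line searches say that $-(I+L)x-Uy=UE-Ax$ is a subgradient of $\sum\psi_j$ at $x$. Hence $UE\in\partial f(x)$, and

$$f(z)\ge f(x)+(UE)^T(z-x)+\tfrac12\|z-x\|_B^2\qquad\forall z,\tag{2}$$

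where $\|w\|_B^2=w^TBw$. This holds for $B=A$, for $B=\mu I$, and so for their convex combinations.

The lower bounds use functions $\frac12x^*Ax$ on $C^k$, where $A$ is a Hermitian matrix of order $k$ with pattern $G$. Taking real and imaginary parts gives a function (1) with two variables in each group. For such a function $S(y)=y-(I+L)^{-1}Ay$.

### 2.2 The pattern move

*Plain search* sets $x_t=S(x_{t-1})$. A *pattern method* may start its $t^{\rm th}$ sweep anywhere in $x_0+{\rm span}\{E_1,\dots,E_{t-1}\}$. After $N$ sweeps it returns a point of $x_0+{\rm span}\{E_1,\dots,E_N\}$. This covers the pattern move of Hooke and Jeeves, ray searches along it, restarts, and Anderson extrapolation.

The pattern method in Figure 1 depends on the number $s\ge0$ defined in the next section. Put

$$\beta=1-\tfrac2\pi\arctan s,\qquad p=1+\beta,\qquad \epsilon=\tfrac18e^{-\pi s},$$

and define weights $z_j$ by

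$$Z(\zeta)=1-\epsilon+\epsilon\left(\frac{1+\zeta}{1-\zeta}\right)^{\beta}=1+\sum_{j\ge1}z_j\zeta^j.\tag{3}$$

The classical pattern move has every $z_j=1$, which is (3) with $\beta=1$ and $\epsilon=1/2$. When $\beta<1$, old exploratory steps are gradually forgotten.

> 1. Initialize: choose $x_0$ and a cycle length $N$.
> 2. For $t=1$ to $N$ do
>
>    (a) Pattern move: set $v_t=\sum_{j=1}^{t-1}z_jE_{t-j}$.
>
>    (b) Sweep: set $x_t=S(x_{t-1}+v_t)$ and $E_t=x_t-x_{t-1}-v_t$.
> 3. Replace $x_0$ by the lowest of $x_0,\dots,x_N$, and go to step 2.

Figure 1: Coordinate search with a fading pattern move.

## 3 The skew number

Let $\mathcal Y$ be the cone of Hermitian positive semidefinite matrices $Y$ of order $k$ with $Y_{ij}=0$ for all distinct non-adjacent $i$ and $j$. For Hermitian $Y$ write

$$\tau={\rm tr}\,Y,\qquad a=\sum_{i,j}Y_{ij},\qquad b=2\,{\rm Im}\sum_{i<j}Y_{ij}.$$

Only $b$ depends on the order. On $\mathcal Y$ we have $a\ge0$, with equality exactly when $Y\mathbf 1=0$, where $\mathbf 1$ is the vector of ones.

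**Definition 1** *The* **skew number** *of an ordered graph is*
$$s=\max\{b:\ Y\in\mathcal Y,\ \tau=1,\ a=0\}.$$
*The* **cost** *of the order is $\sigma^2=1+s^2$.*

The feasible set is compact, and contains a multiple of the Laplacian of $G$. Conjugating $Y$ changes the sign of $b$, so $s\ge0$. For comparison,

$$\vartheta=\max\{a:\ Y\in\mathcal Y,\ \tau=1\}$$

is the Lovász number of the complement of $G$. It is attained at a real matrix, and lies between the clique number $\omega$ and the chromatic number $\chi$ of $G$ [10].

Let $A$ have pattern $G$, and let $u$ be a complex vector with blocks $u_1,\dots,u_k$. Then $Y_{ij}=u_i^*A_{ij}u_j$ defines a member of $\mathcal Y$, for which

$$\tau=\|u\|^2,\qquad a=u^*Au,\qquad a-\tau+{\rm i}b=2u^*Uu.\tag{4}$$

In particular $\|A\|\le\vartheta$. Every $Y\in\mathcal Y$ arises in this way from a Hermitian $A$ of order $k$. Take $u_i=\sqrt{Y_{ii}}$ and $A_{ij}=Y_{ij}/(u_iu_j)$, using a row and column of the identity where $u_i=0$.

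The definition of $s$ involves only matrices with $a=0$. Part (b) of the next result shows that $s$ nevertheless controls all of $\mathcal Y$. Let
$$\Sigma=\{\xi\in C:{\rm Re}\,\xi\ge s|{\rm Im}\,\xi|\},$$
which is the sector $|\arg\xi|\le\beta\pi/2$.

**Proposition 2**

*(a) Suppose that unit vectors $u_1,\dots,u_k$ satisfy $u_i^*u_j=m$ for every edge with $i<j$, where $m$ is not real. Then $s\le(1-{\rm Re}\,m)/|{\rm Im}\,m|$.*

*(b) If $m=e^{-\xi}$ with $\xi\in\Sigma$, then*
$$\tau+{\rm Re}\big(m(a-\tau+{\rm i}b)\big)\ge0\qquad\forall\,Y\in\mathcal Y.\tag{5}$$

**Proof:** Form $Y^{(m)}$ from $Y$ by multiplying the entries above the diagonal by $m$, and those below by $\bar m$. The left side of (5) is the sum of the entries of $Y^{(m)}$.

In (a), $Y^{(m)}$ is the entrywise product of $Y$ and a Gram matrix, and so is positive semidefinite. Thus (5) holds. Setting $\tau=1$, $a=0$ and $b=\pm s$ gives (a).

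For (b), let $\Gamma$ be the closed set of all $m$ satisfying (5). The cone $\mathcal Y$ is invariant under $Y\mapsto D^*YD$ for diagonal $D$. Applying (5) to these matrices shows that $Y^{(m)}\in\mathcal Y$ whenever $m\in\Gamma$ and $Y\in\mathcal Y$. Hence $\Gamma$ is closed under multiplication.

Let ${\rm Re}\,\xi>s|{\rm Im}\,\xi|$. For $m=1-\xi/j$ the left side of (5) is $a+h/j$, where $h=(\tau-a){\rm Re}\,\xi+b\,{\rm Im}\,\xi$. When $\tau=1$ and $a=0$ we have $h>0$. So $a$ is bounded away from zero on the compact subset of $\mathcal Y$ where $\tau=1$ and $h\le0$. Therefore $1-\xi/j\in\Gamma$ for all large $j$, and $e^{-\xi}=\lim(1-\xi/j)^j\in\Gamma$. The boundary of $\Sigma$ follows by continuity. $\square$

**Proposition 3** *Let $W\in\Sigma$, $Z=1-\epsilon+W$ and $Y\in\mathcal Y$. Then*
$$H(Z):=|Z|^2a-{\rm Re}\big(\bar Z(a-\tau+{\rm i}b)\big)\ \ge\ ({\rm Re}\,W-s|{\rm Im}\,W|)\,\tau .$$

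**Proof:** We first show that $H(Z)\ge0$. This is (5) for $m=1-1/Z$, multiplied by $|Z|^2$.

If $|W|\le6\epsilon$, then $|m|\le8\epsilon=e^{-\pi s}$ because $|Z|\ge7/8$. Such an $m$ is either zero or of the form $e^{-\xi}$ with $\xi\in\Sigma$.

If $|W|>6\epsilon$, then $Z\notin[0,1]$ and $m=e^{-\xi}$ with $\xi=\int_0^1(Z-t)^{-1}dt$. Here
$${\rm Re}\,\xi-s|{\rm Im}\,\xi|\ge\int_0^1\frac{1-\epsilon-t}{|Z-t|^2}\,dt\ge\frac{(1-\epsilon)^2}{2(|W|+1)^2}-\frac{\epsilon^2}{2(|W|-\epsilon)^2}.$$
The right side is non-negative since $(1-2\epsilon)|W|\ge2\epsilon$. Thus $\xi\in\Sigma$, and $H(Z)\ge0$ in both cases.

Now put $\delta={\rm Re}\,W-s|{\rm Im}\,W|$ and $Z'=Z-\delta$. Since $W-\delta\in\Sigma$, we have $H(Z')\ge0$ and ${\rm Re}\,Z'\ge7/8$. Hence
$$H(Z)=H(Z')+\delta\tau+\delta a(2\,{\rm Re}\,Z'+\delta-1)\ge\delta\tau.\qquad\square$$

## 4 Convergence Results

Plain search is considered first. The analysis uses many sweeps at once, because the cost can be far smaller than $\|U\|^2$.

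**Theorem 4** *Let $G$ be an ordered graph and let $0<\eta<1$. The following hold for plain search when $\mu$ is sufficiently small.*

*(a) For every $f\in\mathcal F(G,\mu)$, every $x_0$ and every $t$,*
$$F_t\le2\exp\big(-(4-\eta)\mu t/\sigma^2\big)F_0.$$

*(b) There are a quadratic in $\mathcal F(G,\mu)$, with two variables in each group, and a point $x_0\ne x_*$ such that for every $t$*
$$F_t\ge\exp\big(-(4+\eta)\mu t/\sigma^2\big)F_0.$$

**Proof:** (a) Fix $\gamma\in(0,1)$. By compactness there is a $\delta\in(0,\gamma)$ such that $|b|\le(s+\gamma)\tau$ for all $Y\in\mathcal Y$ with $a\le\delta\tau$. Let $P$ be the spectral projector of $A$ for the eigenvalues in $[0,\delta]$, and let $K=U-U^T$. Then (4) gives $\|PKP\|\le s+\gamma$. Now $2PUP=PAP-P+PKP$, and $PKP$ is skew-symmetric, so
$$\|PUP\|\le\tfrac12\Big(\gamma+\sqrt{1+(s+\gamma)^2}\Big)\le\sigma/2+\gamma .$$

Choose $T$ so that $k^2(1/T+2k/\sqrt T)\le\gamma^2\delta$. Put $D=F_0-F_T$, $\Delta=x_T-x_0$ and $r=\sqrt{2TD}$. Inequality (2) with $z=x_{t-1}$ and $B=A$ gives $F_{t-1}-F_t\ge\frac12\|E_t\|^2$. Hence $\sum_{t\le T}\|E_t\|\le r$ and $\|E_T\|\le r/\sqrt T$. The same inequality at $x_T$, with $z=x_0$, gives
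$$\|\Delta\|_A^2\le2D+2kr\|E_T\|\le r^2\big(1/T+2k/\sqrt T\big).$$
Thus $k\|(I-P)\Delta\|\le k\|\Delta\|_A/\sqrt\delta\le\gamma r$, and so $\|PU\Delta\|\le(\sigma/2+2\gamma)r$.

Next use (2) with $z=x_*$ and $B=(1-\gamma)\mu I+\gamma A$, and sum over $t=1,\dots,T$. Let $\bar x$ be the mean of $x_1,\dots,x_T$, and let $w=\bar x-x_*$. Then
$$TF_T\le\sum_{t=1}^T(UE_t)^T(x_t-\bar x)+(U\Delta)^Tw-\frac T2\|w\|_B^2\le kr^2+\frac{\|U\Delta\|^2_{B^{-1}}}{2T}.$$
The matrix $B$ commutes with $P$. It is at least $(1-\gamma)\mu$ on the range of $P$, and at least $\gamma\delta$ on its kernel. Therefore
$$TF_T\le(F_0-F_T)\left(\frac{(\sigma/2+2\gamma)^2}{(1-\gamma)\mu}+\frac{k^2}{\gamma\delta}+2kT\right).$$

Neither $T$ nor $\delta$ depends on $f$ or $\mu$. Taking $\gamma$ small, and then $\mu$ small, gives $F_T\le\exp(-(4-\eta)\mu T/\sigma^2)F_0$. Apply this to successive sets of $T$ sweeps. An incomplete final set is absorbed by the factor 2, since $F_t$ is non-increasing and $\mu T$ is small.

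(b) Let $A_0=I+L_0+U_0$ and $u$ represent, as in (4), a matrix $Y$ which attains $s$. Then $u$ lies in the kernel $\mathcal N$ of $A_0$. The compression $K_0$ of $U_0-L_0$ to $\mathcal N$ is skew-Hermitian. By (4) its numerical range lies in ${\rm i}[-s,s]$ and contains ${\rm i}s$. Hence ${\rm i}s$ is an eigenvalue of $K_0$. The compression of $I+L_0$ to $\mathcal N$ is $(I-K_0)/2$.

Take $A=(1-\mu)A_0+\mu I$. The number $\mu\nu$ is an eigenvalue of $(I+L)^{-1}A$ exactly when
$$\det\Big(A_0+\mu\big(I-A_0-\nu(I+(1-\mu)L_0)\big)\Big)=0 .$$
Use an orthonormal basis adapted to $\mathcal N$, and divide the rows belonging to $\mathcal N$ by $\mu$. The result is a polynomial in $\mu$ and $\nu$. At $\mu=0$ it is a non-zero multiple of $\det(I-\nu(I-K_0)/2)$, which has the root $\nu_0=2/(1-{\rm i}s)$. By Hurwitz's theorem there are roots $\nu(\mu)\to\nu_0$ as $\mu\to0$.

If $x_0$ is a corresponding eigenvector, then $F_t=|1-\mu\nu(\mu)|^{2t}F_0$. Finally $|1-\mu\nu(\mu)|^2=1-4\mu/\sigma^2+o(\mu)$. $\square$

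We now turn to pattern moves. The next proof is a frequency domain argument of the Popov type. See [8] for the use of such arguments in optimization.

**Theorem 5** *For each ordered graph $G$ there are constants $C,c>0$ such that, for every $f\in\mathcal F(G,\mu)$, each cycle in Figure 1 of length $N\ge C\mu^{-1/p}$ multiplies the error by at most $1-c$.*

**Proof:** Continue step 2 indefinitely, and put $d_t=x_t-x_{t-1}$. The formal series $\hat d=\sum d_t\zeta^t$ and $\hat E=\sum E_t\zeta^t$ satisfy $\hat d=Z\hat E$. By (2),
$$F_{t-1}-F_t\ge\tfrac12\|d_t\|_A^2-d_t^TUE_t.\tag{6}$$
Let $0<q<1$, and let $\langle\cdot\rangle$ denote the mean over the circle $|\zeta|=\sqrt q$. When the series converge in the unit disc, Parseval's identity gives
$$\sum_tq^t\big(\tfrac12\|d_t\|_A^2-d_t^TUE_t\big)=\tfrac12\langle H\rangle,\tag{7}$$
where $H$ is evaluated at $Z(\zeta)$, with $u=\hat E(\zeta)$ in (4). Proposition 3 applies because $Z(\zeta)\in1-\epsilon+\Sigma$.

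First truncate $\hat d$ after $M$ terms and define $\hat E=\hat d/Z$. This leaves $E_1,\dots,E_M$ unchanged. Then (6), (7) and $H\ge0$ give $F_M\le F_0$ on letting $q\to1$. So the iterates are bounded, and the full series $\hat d$ and $\hat E$ converge in the unit disc.

Let $V=((1+\zeta)/(1-\zeta))^\beta$, and write $\arg V=\beta\theta$. Since $s=\cot(\beta\pi/2)$, concavity of the sine gives
$$\frac{{\rm Re}\,V-s|{\rm Im}\,V|}{|V|}=\frac{\sin(\beta\pi/2-\beta|\theta|)}{\sin(\beta\pi/2)}\ge1-\frac{2|\theta|}\pi\ge\frac2\pi\cos\theta=\frac{2(1-q)}{\pi|1-\zeta||1+\zeta|}.$$
Also $|V|/|1+\zeta|\ge\frac12\max(1,|V|)\ge\frac12|Z|$. Proposition 3 now yields
$$H\ge\frac\epsilon\pi(1-q)\,\phi,\qquad\text{where}\quad\phi(\zeta)=\left|\frac{Z(\zeta)}{1-\zeta}\right|\|\hat E(\zeta)\|^2 .$$
Put $Q=\langle\phi\rangle$ and $\bar F=(1-q)\sum_{t\ge1}q^{t-1}F_t$. Summing (6) with weights $q^t$ gives
$$(1-q)Q\le(2\pi/\epsilon)\,q\,(F_0-\bar F).\tag{8}$$

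By (2), $F_t\le(UE_t)^T(x_t-x_0)+(UE_t)^T(x_0-x_*)$. The generating function of $x_t-x_0$ is $Z\hat E/(1-\zeta)$. With $r=\|x_0-x_*\|$ it follows that
$$\sum_{t\ge1}q^tF_t\le kQ+kr\|\hat E(q)\|.$$
The function $\phi$ is a sum of moduli of analytic functions, and so is subharmonic. The Poisson integral gives $\phi(q)\le Q(1+\sqrt q)/(1-\sqrt q)\le4Q/(1-q)$. Hence $Z(q)\|\hat E(q)\|^2\le4Q$, and $r\|\hat E(q)\|\le Q+r^2/Z(q)$. Moreover $Z(q)\ge\epsilon(1-q)^{-\beta}$ and $r^2\le2F_0/\mu$. Combining these with (8),
$$\bar F\le\frac{4\pi k}\epsilon(F_0-\bar F)+\frac{2k(1-q)^p}{\epsilon\mu q}F_0 .$$

Choose $q$ so that $(1-q)^p=\epsilon\mu/(8k)$. Then $q\ge1/2$, and the last term is at most $F_0/2$. Thus $\bar F\le(1-2c)F_0$, where $1/c=4+16\pi k/\epsilon$. If $N\ge\log(1/c)/(1-q)$, then $q^N\le c$, and
$$\min_{t\le N}F_t\le\bar F/(1-q^N)\le(1-c)F_0.\qquad\square$$

To show that the exponent is best possible, a whole region of slow eigenvalues is needed. Let $\mathcal S$ be the closed sector $|\arg w|\le\arctan s$.

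**Proposition 6** *There are constants $h,c>0$ with the following property. If $\xi\ne0$ and $(h-\xi)/\xi\in\mathcal S$, then $\xi$ is an eigenvalue of $(I+L)^{-1}A$ for some Hermitian $A\succeq c|\xi|I$ of order $k$ with pattern $G$.*

**Proof:** The hypothesis gives ${\rm Re}\,\xi>0$, $|\xi|\le h$ and
$$|{\rm Im}\,\xi|/{\rm Re}\,\xi\le s-s|\xi|/h.\tag{9}$$
If $s=0$ then $\xi$ is real. Take $h=1$, and let $A$ have the entry $-\sqrt{1-\xi}$ on one edge and zero on the others. This has the required eigenvalue, and $A\succeq(\xi/2)I$.

Let $s>0$. A matrix in $\mathcal Y$ with $a=0$ splits into such matrices on the components of $G$. Hence we may assume $G$ is connected. Then $Y\mapsto Y\mathbf 1$ maps the Hermitian matrices supported on $G$ and the diagonal onto $\{r:{\rm Im}\,\mathbf 1^Tr=0\}$. Indeed, diagonal matrices give the real vectors, and the edges give vectors spanning the imaginary ones with zero sum. So there is a real linear map $J$ from $C^k$ to these matrices with
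$$(Jr)\mathbf 1=r-{\rm i}\,({\rm Im}\,\mathbf 1^Tr)\mathbf 1/k .$$

Let $\Lambda$ be the Laplacian of $G$ scaled to have trace one, and let $\lambda>0$ be its second smallest eigenvalue. Let $Y_\pm$ be feasible in Definition 1 with $b=\pm s$. For $|t|\le1$ put $X_t=(1-|t|)\Lambda+|t|Y_\pm$, using the sign of $t$. Write ${\rm tril}(Y)$ for the lower triangle of $Y$, including the diagonal. For small $h$ the equation
$$Y_t=X_t+J\big(\xi\,{\rm tril}(Y_t)\mathbf 1\big)$$
has a unique solution. It is continuous in $t$, and $\|Y_t-X_t\|\le C_1|\xi|$. Thus $w_t=\mathbf 1^T{\rm tril}(Y_t)\mathbf 1$ equals $(1-{\rm i}ts)/2+O(|\xi|)$, and $-{\rm Im}\,w_t/{\rm Re}\,w_t$ is within $C_2|\xi|$ of $ts$.

Let $C_3$ be a large constant, and take $h\le s/(C_2+sC_3)$. By (9) and the intermediate value theorem, $\xi w_t$ is real and positive for some $t$ with $|t|\le1-C_3|\xi|$. For this $t$,
$$Y_t\mathbf 1=\xi\,{\rm tril}(Y_t)\mathbf 1\qquad\text{and}\qquad\mathbf 1^TY_t\mathbf 1=\xi w_t\ge|\xi|/4 .$$
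If $x=\alpha\mathbf 1+y$ with $y\perp\mathbf 1$, then
$$x^*Y_tx\ge|\xi|\Big(\tfrac14|\alpha|^2-2C_1\sqrt k\,|\alpha|\|y\|+(C_3\lambda-C_1)\|y\|^2\Big).$$
For large enough $C_3$ this is at least $2c|\xi|\|x\|^2$, with $c>0$. The diagonal $D$ of $Y_t$ is positive, and is at most $2I$ for small $h$. Hence $A=D^{-1/2}Y_tD^{-1/2}$ has the required properties, with eigenvector $D^{1/2}\mathbf 1$. $\square$

**Theorem 7** *For each ordered graph $G$ there is a constant $C$ such that the following holds for all sufficiently small $\mu$ and all $N\ge1$. There are a quadratic in $\mathcal F(G,\mu)$, with at most $4N+2$ variables in each group, and a point $x_0\ne x_*$, for which every pattern method has error at least $\exp(-CN\mu^{1/p})F_0$ after $N$ sweeps.*

**Proof:** Take $h$ and $c$ from Proposition 6, and put $\alpha=\mu/c<h$. Let $\mathcal L$ be the closed lens consisting of $\alpha$ and the points $\xi=(h+\alpha w)/(1+w)$ with $w\in\mathcal S$. On $\mathcal L$ we have ${\rm Re}\,\xi\ge\alpha$. Also $(h-\xi)/\xi=(h-\alpha)w/(h+\alpha w)\in\mathcal S$. So Proposition 6 provides a matrix $A\succeq\mu I$ for each $\xi\in\mathcal L$.

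Since $\pi-\arctan s=p\pi/2$, the function $V(\xi)=((\xi-\alpha)/(\xi-h))^{1/p}$ maps the exterior of $\mathcal L$ onto the right half plane, with $V(\infty)=1$. Let $\mathcal P$ be the set of complex polynomials $P$ of degree at most $N$ with $P(0)=1$. For $P\in\mathcal P$ the function $P\,((1-V)/(1+V))^N$ is analytic outside $\mathcal L$, including at infinity. Evaluating it at zero and using the maximum principle gives, for small $\mu$,
$$M:=\min_{P\in\mathcal P}\max_{\mathcal L}|P|\ge\left(\frac{1-V(0)}{1+V(0)}\right)^N\ge\exp\big(-3N(\alpha/h)^{1/p}\big).$$

Let $P_*$ attain $M$. We use the standard characterization of best approximations [14]. Zero lies in the convex hull of the vectors $(\overline{P_*(\xi)}\xi^l)_{l=1}^N$, taken over the $\xi\in\mathcal L$ with $|P_*(\xi)|=M$. Otherwise a separating hyperplane would give a perturbation reducing the maximum. By Carathéodory's theorem, at most $2N+1$ points $\xi_j$ are needed, with weights $\rho_j$ summing to one. Hence, for all $P\in\mathcal P$,
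$$\sum_j\rho_j|P(\xi_j)|^2=M^2+\sum_j\rho_j|(P-P_*)(\xi_j)|^2\ge M^2 .$$

Let $f$ be the direct sum of the quadratics provided for the $\xi_j$. Let the $j^{\rm th}$ part of $x_0$ be the corresponding eigenvector, scaled to have function value $\rho_j$. Then $F_0=1$. By induction on the number of sweeps, a pattern method returns $P((I+L)^{-1}A)x_0$ for some $P\in\mathcal P$. Its error is $\sum\rho_j|P(\xi_j)|^2\ge M^2$. $\square$

## 5 Ordering Results and Discussion

By Section 4, comparing the worst case rates of two orders amounts to comparing their skew numbers. On going round a cycle of $G$, each step either raises or lowers the vertex number. The *imbalance* of the cycle is the absolute difference between the numbers of steps of these two kinds. An order is consistent in Young's sense exactly when every cycle has imbalance zero.

**Theorem 8**

*(a) Every order has $s\ge\cot(\pi/\omega)$. An order which lists $c$ independent sets in turn has $s\le\cot(\pi/c)$.*

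*(b) If $G$ is chordal, then every order has $s=\cot(\pi/\omega)$.*

*(c) A cycle of length $\ell$ and imbalance $\delta$ has $s=(\delta/\ell)\tan(\pi/\ell)$.*

*(d) An order has $s=0$ if and only if it is consistent.*

**Proof:** For the complete graph, $s$ is the norm of the matrix $({\rm sign}(j-i))_{ij}$ compressed to $\mathbf 1^\perp$. Let $\zeta=e^{2\pi{\rm i}l/k}$ with $0<l<k$. Summing geometric series shows that this matrix multiplies the vector $(\zeta^j)_j$ by
$$\frac{1+\zeta}{1-\zeta}={\rm i}\cot\frac{\pi l}k,\tag{10}$$
apart from adding a multiple of $\mathbf 1$. So the complete graph has $s=\cot(\pi/k)$.

Passing to a subgraph cannot increase $s$, which gives the first part of (a). For the second, sum the entries of $Y$ over each pair of independent sets. This yields a positive semidefinite matrix of order $c$ with the same $\tau$, $a$ and $b$.

For (b), each $Y\in\mathcal Y$ is a sum of positive semidefinite matrices supported on cliques [1]. This follows by repeated Cholesky elimination of a vertex whose neighbours form a clique. If $a=0$, then every term has $a=0$, and so satisfies $b\le\tau\cot(\pi/\omega)$.

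If $Y\mathbf 1=0$, then ${\rm Im}\,Y$ is a circulation on $G$. On a cycle it has a constant value $y$, and $|b|=2\delta|y|$. Averaging $Y$ over the rotations of the cycle preserves $y$, $\tau=1$ and $a=0$. The result is a circulant with diagonal $1/\ell$ and edge entries $-1/(2\ell)\pm{\rm i}y$. Its eigenvalues are $(1-\cos\theta)/\ell-2y\sin\theta$ for $\theta=2\pi j/\ell$. These are non-negative exactly when $2\ell|y|\le\tan(\pi/\ell)$, which proves (c).

By (c), any cycle with non-zero imbalance forces $s>0$. Conversely, every circulation is a linear combination of flows round cycles, and a cycle with imbalance zero contributes nothing to $b$. This proves (d). $\square$

On a complete graph the cost is $1/\sin^2(\pi/k)$, in agreement with the quadratic slowdown found in [16]. A cycle of length $\ell\ge4$ can be ordered with imbalance $\ell-2$ or $\ell-4$. Thus a graph is chordal exactly when $s$ is independent of the order on each of its induced subgraphs with an edge.

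Forests, band graphs and chains of overlapping cliques are chordal, and most of the partially separable test problems in [13] have such graphs. Theorem 8(b) is therefore consistent with the small differences observed there. It does not prove them, since those experiments used fixed step polling and functions outside the class (1).

The two rules of [13] do differ on the complete bipartite graph with $m$ vertices on each side. Minimizing interaction polls one side and then the other, giving $s=0$ and $p=2$. Maximizing interaction alternates between the sides. For that order, let $u_l$ have entries $e^{\pi{\rm i}lj/m}$ for $j=1,\dots,2m$, and put $Y=(2m^2)^{-1}\sum_{l=1}^mu_lu_l^*$. Its entries vanish at even non-zero index differences, and it has $\tau=1$ and $a=0$. By (10),
$$s\ge\frac1m\sum_{l=1}^m\cot\frac{\pi l}{2m}\ge\frac2\pi\log\frac{2m}\pi .$$
Hence $p\to1$ as $m\to\infty$. This graph has $\vartheta=2$, so the logarithm in the next upper bound cannot be removed.

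**Theorem 9**

*(a) Every order satisfies $\frac1\pi\log(\vartheta-1)\le s\le\frac12\vartheta\lceil\log_2k\rceil$.*

*(b) The average of $\sigma^2$ over all $k!$ orders is at least $(\vartheta-1)^2/550$.*

**Proof:** Proposition 2(b) with $\xi=\pi(s+{\rm i})$ gives $\tau-e^{-\pi s}(a-\tau)\ge0$. This is the lower bound in (a).

The upper bound uses the usual bisection argument for triangular truncation, as in [11]. By (4) it suffices to bound $\|U-U^*\|$. Repeated bisection of $\{1,\dots,k\}$ has $\lceil\log_2k\rceil$ levels. The pairs of indices first separated at a given level contribute a block diagonal matrix to $U-U^*$. Its norm is that of some off-diagonal block of $A$. This is also a block of $A-\frac12\vartheta I$, and so has norm at most $\vartheta/2$.

For (b), use (5) with $\xi=(s\pm{\rm i})/\sigma$. Here $0\le{\rm Re}\,m\le1$ and $|{\rm Im}\,m|\ge e^{-1}\sin(1/\sigma)\ge0.3/\sigma$. Hence every order satisfies
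$$|b|\le\tfrac{10}3\,\sigma(\tau+a)\qquad\forall\,Y\in\mathcal Y.\tag{11}$$

Let $X$ be a real matrix attaining $\vartheta$. Give the vertices independent uniform angles $\theta_i\in[0,2\pi)$, and order them by increasing angle. This order is uniformly distributed. The matrix $Y_{ij}=X_{ij}e^{{\rm i}(\theta_j-\theta_i)}$ lies in $\mathcal Y$ and has $\tau=1$. Since ${\rm E}\sin|\theta_j-\theta_i|=1/\pi$ for $i\ne j$,
$${\rm E}\,b=\frac{\vartheta-1}\pi,\qquad{\rm E}\,a=1,\qquad{\rm E}\,a^2=1+\sum_{i\ne j}X_{ij}^2\le2 .$$
Take expectations in (11) and apply the Cauchy–Schwarz inequality. This gives $(\vartheta-1)^2/\pi^2\le\frac{100}9\cdot5\,{\rm E}\,\sigma^2$, and (b) follows. $\square$

On a perfect graph $\omega=\vartheta=\chi$. A minimum colouring then gives an optimal order, and every other order costs at most $O(\log^2k)$ times as much.

The upper bound in terms of $\vartheta$ does not need quadratic interactions.

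**Proposition 10** *Replace the quadratic in (1) by a convex $C^2$ function $g$. Assume that at each point $\nabla^2g$ has pattern $G$ after a non-negative diagonal matrix is added. Let $f$ be $\mu$-strongly convex, and $\ell$-strongly convex in each variable separately. Then in any order, each sweep of plain search divides the error by at least $1+\ell\mu/(\vartheta\lceil\log_2k\rceil)^2$.*

**Proof:** The assumption makes $\nabla g$ Lipschitz with constant $\vartheta$. Let $x^{(i)}$ be the point reached after group $i$. The vector $w$ with blocks $w_i=\nabla_ig(x^{(k)})-\nabla_ig(x^{(i)})$ is a subgradient of $f$ at $x^{(k)}$.

In the bisection above, $\{i+1,\dots,k\}$ is the disjoint union of the right halves of those intervals whose left half contains $i$. So $w$ is a sum of one vector for each level. On the left half of an interval, this vector is part of the change in $\nabla g$ which occurs while the right half is polled. On the right half it is zero. Its norm is therefore at most $\vartheta\|E\|$, and $\|w\|\le\vartheta\lceil\log_2k\rceil\|E\|$.

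The new error is at most $\|w\|^2/(2\mu)$, and the sweep reduces $f$ by at least $\ell\|E\|^2/2$. The result follows. $\square$

It remains to decide whether an order can ever be much better than the average. The lower bound in Theorem 9(a) allows an exponential improvement, and this does occur. The construction is a directed relative of the graphs of Frankl and Rödl [6].

**Theorem 11** *For every even $r\ge2$ there is an ordered graph with*
$$6^{200r}\le k\le e^{360r},\qquad s\le(2r+3)/\sqrt3,\qquad\vartheta\ge\tfrac1{12}(4/3)^r .$$
*Its given order has cost $O(\log^2k)$. For large $r$ the average cost over all orders exceeds $k^{1/1000}$.*

**Proof:** Put $d=200r$, $\delta=(3/4)^r$, $N=\lfloor\delta^{-2}\rfloor$ and $X=(\mathbb Z_2\times\mathbb Z_3)^d$. Call $g\in X$ a *step* if it has first coordinate 1 at a set $R$ of $r$ positions, equals $(0,1)$ at one further position $l$, and is zero elsewhere. The vertices of $G$ are the pairs $(x,t)$ with $x\in X$ and $1\le t\le N$. They are ordered by $t$, with ties broken arbitrarily. Join $(x,t)$ to $(x+g,t')$ whenever $t<t'$ and $g$ is a step. Then $k=6^dN$ lies in the stated range.

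*The skew number.* Let $\zeta=e^{2\pi{\rm i}/3}$, and let $e_0,e_1$ be the unit vectors of $C^2$. If $x$ has entries $(\alpha_j,\gamma_j)$, assign to each $(x,t)$ the unit vector with blocks $d^{-1/2}\zeta^{\gamma_j}e_{\alpha_j}$. The inner product along every edge is $m=(d-r-1+\zeta)/d$. Proposition 2(a) gives the bound on $s$.

*The eigenvalues of a random step.* Let $P$ be the transition matrix on $X$ for adding a uniformly chosen step. The characters of $X$ are orthogonal eigenvectors of $P$. We claim that every eigenvalue $\lambda$ satisfies
$$|\lambda|\le\delta\qquad\text{or}\qquad|\arg\lambda|\le\pi/4.\tag{12}$$
Fix a character. Let $B$ be the set of positions where it is non-trivial on $\mathbb Z_3$, and let $J$ be the set of other positions where it is non-trivial. Averaging over the second coordinates on $R$ gives zero unless $R$ misses $B$. So $|\lambda|\le(1-|B|/d)^r$, which settles the case $|B|\ge d/4$.

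If $|B|<d/4$, then
$$\lambda=\Pr(R\cap B=\emptyset)\,\kappa\,\nu .$$
Here $\nu$ is the mean contribution of position $l$, which is the same for every $R$ missing $B$. It satisfies $|\nu-1|\le\sqrt3|B|/(d-r)<1/2$, so $|\arg\nu|\le\pi/4$. The real number $\kappa$ is the mean of $(-1)^{|R\cap J|}$ over those $R$. It suffices to show that $\kappa\ge-\delta$.

Now $\kappa$ is the mean product of $r$ signs drawn without replacement from $D=d-|B|\ge150r$ given signs. Let $z$ be their sum, and let $g_j$ be $j!$ times their $j^{\rm th}$ elementary symmetric function. Then $g_0=1$, $g_1=z$ and
$$g_{j+1}=zg_j-j(D-j+1)g_{j-1}.$$
So $g_r$, as a function of $z$, is the characteristic polynomial of a symmetric tridiagonal matrix of norm at most $2\sqrt{rD}$. As $r$ is even, $g_r$ can be negative only when $|z|\le2\sqrt{rD}$, and then $|g_r|\le(4\sqrt{rD})^r$. Therefore
$$\kappa=\frac{g_r}{D(D-1)\cdots(D-r+1)}\ge-\left(\frac{4\sqrt{rD}}{D-r}\right)^r\ge-2^{-r}.$$
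This proves (12).

*The Lovász number.* Let $c_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-w)^{-1/2}$. Then $c_0=1$, and $1/(2\sqrt j)\le c_j\le1/\sqrt j$ for $j\ge1$. Let $\Theta$ be the upper triangular matrix of order $N$ with entries $c_{t'-t}$. Then $\|\Theta-I\|\le2\sqrt N$, and the entries of $\Theta$ sum to at least $N^{3/2}/4$.

For any complex vector $y$, the number $y^*\Theta y$ is the limit as $\rho\uparrow1$ of the mean of $(1-\rho w)^{-1/2}|\sum_ty_tw^{-t}|^2$ over $|w|=1$. So it lies in the sector $|\arg|\le\pi/4$.

The matrix
$$Y=4I+P\otimes(\Theta-I)+P^T\otimes(\Theta-I)^T$$
is supported on $G$ and the diagonal. The characters reduce it to the blocks $4I+\lambda(\Theta-I)+\bar\lambda(\Theta-I)^T$. If $|\arg\lambda|\le\pi/4$, then $\lambda\Theta+\bar\lambda\Theta^T\succeq0$, and the block is at least $2I$. If $|\lambda|\le\delta$, the block is at least $(4-4\delta\sqrt N)I\succeq0$. Thus $Y\in\mathcal Y$, and
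$$\vartheta\ge\frac a\tau\ge\frac{4N+2(N^{3/2}/4-N)}{4N}\ge\frac{\sqrt N}8\ge\frac1{12\delta}.$$
The claim about the average cost follows from Theorem 9(b), since $2\log(4/3)/360>1/1000$. $\square$

No attempt has been made to optimize the exponent $1/1000$. Since $\chi\ge\vartheta$, the good order in this theorem is exponentially better than the bound which any colouring provides through Theorem 8(a).

## 6 Conclusion

For strongly convex problems of the form (1), exact line searches and a fixed order, one semidefinite program determines the worst case rate of coordinate search as $\mu\to0$. It gives the leading constant for plain search, and the best exponent attainable with pattern moves. The average and worst orders are governed by the Lovász number, up to logarithmic factors. Ordering for minimal interaction is optimal on perfect graphs when it yields a minimum colouring. The order is immaterial on chordal graphs, but on general graphs it can change the cost by a power of $k$.

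Several questions are left open. The lower bounds use at least two variables in each group, and we do not know whether one always suffices for plain search. The skew number of a given order is computable by semidefinite programming, but no efficient way to find a best order is given. Exact rates for non-quadratic interactions, and for orders which change between sweeps, also remain to be found.
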